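# On Secure Network Coding with Wiretaps at the Sink: Secrecy Capacity and the Cost of Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Ho and Kliewer gave two strategies for secure network coding with restricted wiretap sets, and illustrated them on a network and on its reverse. The first strategy, key cancelation, achieves the cut-set bound when only links leaving the source can be wiretapped. This paper asks how much of that rate remains when the network is reversed, so that only links entering the sink can be wiretapped. We consider acyclic networks with one source and one sink, in which every node may generate keys. For wiretaps at the sink, we determine the secrecy capacity for all link capacities and all collections of wiretap sets. It is the value of a linear program, and the second strategy, key injection, achieves it. We then show that the reversal divides the secrecy capacity by at most $O(\log m)$, where $m$ is the number of wiretappable links, and that this order is attained. If all links have unit capacity and any $k$ links entering the sink can be wiretapped, the factor can still be $\Omega(\sqrt{\log m/\log\log m})$.

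**Keywords.** Secrecy capacity, network coding, local keys, reversibility, cut-set bound, linear programming.

## I. Introduction

In secure network coding, a source sends a message to a sink while a wiretapper observes one set of links from a given collection. The code must hide the message whichever set is chosen. Cai and Yeung [1] solved the uniform case, in which links have equal capacities, any $k$ of them can be observed, and only the source generates keys.

Cui, Ho and Kliewer [2] showed that the cut-set bound need not be achievable with restricted wiretap sets or unequal capacities. They proposed two strategies. In Strategy 1, the source precodes so that its keys cancel inside the network. In Strategy 2, any node may inject keys, and the sink decodes all of them.

Once every node may generate keys, finding the secrecy capacity is at least as hard as multiple-unicast network coding, even with one wiretapped link [3]. Bounds are known in terms of the entropic region [4] and in terms of cuts with backward links [5]. An exact answer is known for uniform wiretap sets when a single node generates keys [6].

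The example for Strategy 2 in [2] is the reverse of the network that illustrates Strategy 1. The wiretappable links leave the source in one and enter the sink in the other. In the first situation, Strategy 1 always achieves the cut-set bound, and that bound is unchanged by reversal. It is natural to ask what the secrecy capacity is in the second situation. For multiple unicast without secrecy, linear solutions can always be reversed, although nonlinear ones sometimes cannot [7], [8].

In this paper we answer the question for acyclic networks in which every node may generate keys. We show that Strategy 2 is optimal among all codes when the wiretappable links enter the sink. This gives an exact capacity formula for arbitrary topologies, link capacities and collections of such wiretap sets. Linear codes are therefore optimal in both directions, yet the two capacities differ. With $m$ wiretappable links, moving the wiretaps from the source to the sink by reversal costs a factor $\Theta(\log m)$ in the worst case. The factor is also unbounded in both of the special scenarios studied in [2].

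## II. Network Model and Problem Formulation

A network is a directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with parallel links, in which link $e$ has capacity $c_e$. The incoming and outgoing links of a node $v$ are $\mathcal I(v)$ and $\mathcal O(v)$. The source $s$ has no incoming links and the sink $d$ has no outgoing links. Let $\mathcal V'=\mathcal V\setminus\{d\}$. For $S\subseteq\mathcal V'$, let $\delta^+S$ and $\delta^-S$ be the sets of links leaving and entering $S$. We call $S$ a *cut* if $s\in S$. For any vector $x$ we write $x(B)=\sum_{i\in B}x_i$.

The source holds a uniform message $M$ of $nR$ bits, and each node $v$ has private randomness $K_v$. These variables are independent. The signal $Z_e$ on a link $e\in\mathcal O(v)$ takes at most $2^{nc_e}$ values. It is an arbitrary function of $K_v$, of the signals entering $v$, and of $M$ if $v=s$.

The wiretapper observes $Z_A=(Z_e)_{e\in A}$ for an unknown set $A$ in a known nonempty collection $\mathcal W$. The secrecy capacity $C_s(\mathcal G)$ is the supremum of the rates $R$ at which the sink can decode with vanishing error while $I(M;Z_A)=0$ for all $A\in\mathcal W$. Our converses need only $I(M;Z_A)=o(n)$.

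The cut-set value of [2] is
$$C_{\rm cut}=\min_{A\in\mathcal W}\ \min_{\text{cuts }S}\ c(\delta^+S\setminus A).$$
Routing achieves it when $A$ is known. With keys at intermediate nodes it is not always an upper bound, because a key can cross a cut backward [5].

The *reverse* network $\mathcal G^R$ is obtained by reversing every link and exchanging $s$ and $d$. It has the same capacities, wiretap sets and cut-set value. We say that the wiretaps are *at the source* if every $A\in\mathcal W$ lies in $\mathcal O(s)$, and *at the sink* if every $A\in\mathcal W$ lies in $\mathcal I(d)$. We write $m$ for the number of links that belong to some wiretap set. Following [2], we also consider two special cases:

1. In Scenario 1, all links have unit capacity and any $k$ links from a specified subset can be wiretapped.
2. In Scenario 2, capacities may be unequal and any $k$ links can be wiretapped.

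In achievability proofs we approximate the capacities from below by rationals and scale all rates to integers. A *generic* linear code has its local coefficients drawn at random from a sufficiently large field. With high probability, the transfer matrix from every set of input symbols to every set of links then has rank equal to the maximum flow between them [9].

## III. Secrecy Capacity

### A. Wiretaps at the Source

The achievability part of the following lemma is Strategy 1 of [2]. We include the argument because we use it again in Section V.

**Lemma 1.** *If the wiretaps are at the source, then $C_s=C_{\rm cut}$.*

*Proof.* Use a generic linear code. If the source places the vector $x$ on its outgoing links, the sink receives $Tx$. Let $N_A$ be the space of vectors $x$ for which all wiretapped symbols are zero. Then $\dim T(N_A)\ge C_{\rm cut}$ for every $A\in\mathcal W$. Hence, for a generic matrix $P$ with $C_{\rm cut}$ rows, $PT$ maps every $N_A$ onto the message space. The source picks $x$ uniformly subject to $PTx=M$. Adding an element of $N_A$ changes the message arbitrarily without changing $Z_A$, so $Z_A$ is independent of $M$.

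For the converse, fix $A$ and a cut $S$. The sink's observations are a function of $Z_{\delta^+S}$ and the keys of the nodes outside $S$. These keys are independent of $(M,Z_A)$, since $Z_A$ depends only on $(M,K_s)$. Fano's inequality gives $nR\le I(M;Z_A)+n\,c(\delta^+S\setminus A)+o(n)$. ∎

### B. Wiretaps at the Sink

We begin with an example. Take the unit capacity links
$$s\to u_1,u_2,\qquad u_1\to x_1,x_2,\qquad u_2\to x_2,x_3,\qquad x_1,x_2,x_3\to d,$$
and let any one link entering $d$ be wiretapped. The cut-set value is 2, so the reverse network has secrecy capacity 2 by Lemma 1. There, $x_2$ copies its input and serves both $u_1$ and $u_2$. In the original direction, $x_2$ must divide one outgoing link between them without knowing which of them needs it.

The next theorem shows that this is the only kind of obstruction. Let
$$\mathcal F=\{f:\ 0\le f\le c,\ \ f(\mathcal I(v))\le f(\mathcal O(v))\text{ for all }v\in\mathcal V'\},$$
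and for a wiretap set $A$ and a cut $S$ let
$$\Phi(f,A,S)=f(\delta^+S\setminus A)+(c-f)(\delta^-S).$$

**Theorem 1.** *If the wiretaps are at the sink, then*
$$C_s=\max_{f\in\mathcal F}\ \min_{A\in\mathcal W}\ \min_{\text{cuts }S}\ \Phi(f,A,S),\tag{1}$$
*and this rate is achieved by Strategy 2 of [2].*

In words, each link is split into a forward part $f_e$ and a backward part $c_e-f_e$, and one takes the cut-set value of the resulting network. A similar splitting describes multicast in undirected networks [10]. The additional constraint here is that the forward capacity cannot decrease at a relay.

*Proof.* Suppose that $f(\mathcal O(v))-f(\mathcal I(v))=\kappa_v+R\,\mathbf 1\{v=s\}$ for all $v\in\mathcal V'$. Summing over a cut $S$ gives the identity
$$\Phi(f,A,S)=R+\kappa(S)+c(\delta^-S)-f(A\cap\delta^+S),\tag{2}$$
which we use in both directions.

*Converse.* Consider any code, and let $Z=Z_{\mathcal I(d)}$. Order $\mathcal I(d)$ and $\mathcal V'$ arbitrarily. For $e\in\mathcal I(d)$ and $v\in\mathcal V'$ define
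$$nz_e=H(Z_e\mid Z_{e'},\,e'<e),\qquad nR'=I(M;Z),\qquad n\kappa_v=I(K_v;Z\mid M,\,K_w,\,w<v).$$
Let $p_v=\kappa_v+R'\mathbf 1\{v=s\}$. Since $Z$ is a function of the message and the keys, the chain rule gives $p(\mathcal V')=z(\mathcal I(d))=H(Z)/n$. Also $z_e\le c_e$.

Conditioning reduces entropy, so for every $B\subseteq\mathcal I(d)$,
$$H(Z_B\mid Z_{\mathcal I(d)\setminus B})\le nz(B)\le H(Z_B).\tag{3}$$
For $S\subseteq\mathcal V'$, let $\bar S=\mathcal V'\setminus S$. Let $Q_S$ consist of the keys $K_S$, together with $M$ if $s\in S$. The message and keys are independent, so the information between one of them and $Z$ can only increase when we condition on more of the others. The chain rule therefore gives
$$I(K_S;Z\mid M)\le n\kappa(S),\qquad np(S)\le I(Q_S;Z\mid Q_{\bar S})=H(Z\mid Q_{\bar S}).\tag{4}$$

We first construct $f$. Fix $S\subseteq\mathcal V'$, and split $\delta^+S$ into $B=\delta^+S\cap\mathcal I(d)$ and the remainder $O$. By induction in topological order, every signal sent by a node of $\bar S$ is a function of $(Z_O,Q_{\bar S})$. This includes $Z_{\mathcal I(d)\setminus B}$. By (3) and (4),
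$$np(S)\le H(Z_O)+H(Z_B\mid Z_{\mathcal I(d)\setminus B})\le n\,c(O)+n\,z(B).$$
By the max-flow min-cut theorem, the supplies $p_v$ can all be routed to $d$, using capacity $z_e$ on the links entering $d$ and $c_e$ elsewhere. Let $f$ be this flow. Then $f\in\mathcal F$. Moreover $f_e=z_e$ on $\mathcal I(d)$, because the total supply is $z(\mathcal I(d))$.

Now fix $A\in\mathcal W$ and a cut $S$, and let $B=A\cap\delta^+S$. The signal $Z_B$ is a function of $(M,K_S,Z_{\delta^-S})$. Hence
$$
\begin{aligned}
nf(B)&\overset{(a)}{\le}H(Z_B)\overset{(b)}{\le}H(Z_B\mid M)+o(n)\\
&=I(K_S;Z_B\mid M)+H(Z_B\mid M,K_S)+o(n)\\
&\overset{(c)}{\le}n\kappa(S)+n\,c(\delta^-S)+o(n),
\end{aligned}
$$
where (a) follows from (3), (b) from secrecy, and (c) from (4) and $B\subseteq\mathcal I(d)$. By (2), $\Phi(f,A,S)\ge R'-o(1)$ for all $A$ and $S$. Fano's inequality gives $R'\ge R-o(1)$, which proves the converse.

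*Achievability.* The right side of (1) is monotone and homogeneous in $c$, so we may take $c$ and an optimal $f$ to be rational. Let $R$ be the optimal value, and let node $v$ inject keys at rate
$$\kappa_v=f(\mathcal O(v))-f(\mathcal I(v))-R\,\mathbf 1\{v=s\}.$$
These rates are nonnegative; for $v=s$ this follows from the cut $\{s\}$. Use a generic linear code with rate $f_e$ on the links entering $d$ and rate $c_e$ elsewhere. The flow $f$ carries the message and all keys to $d$, so the sink decodes them all.

For every $A\in\mathcal W$ and $S\subseteq\mathcal V'$ we have
$$f(A\cap\delta^+S)\le\kappa(S)+c(\delta^-S).$$
If $s\in S$, this follows from (2). If $s\notin S$, it follows from $f(\delta^+S)=\kappa(S)+f(\delta^-S)$. These are the cut conditions for a flow from the key sources alone that saturates $A$. The transfer matrix from the keys to $Z_A$ thus has full row rank, so $Z_A$ is uniform for every value of $M$. The flows just exhibited are exactly those required by Strategy 2. ∎

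The innermost minimum in (1) is a maximum flow value. Thus $C_s$ is given by a linear program of size polynomial in $|\mathcal V|$, $|\mathcal E|$ and $|\mathcal W|$.

In the example above, wiretapping $(x_1,d)$ and taking $S=\{s,u_1,x_1\}$ gives $\Phi\le1+f_{(u_1,x_2)}$. The symmetric choice gives $\Phi\le1+f_{(u_2,x_2)}$. The two flow values sum to at most 1, so $C_s\le3/2$. Equality is attained with $f=1/2$ on these two links and $f=1$ elsewhere.

Wiretaps at the sink can also be the more favorable case, through the backward links studied in [5]. Take unit links $(s,u)$, $(v,u)$, $(v,d)$ and $(u,d)$, of which the last is wiretapped. Then $C_{\rm cut}=0$, while (1) gives $C_s=1$, with $f=0$ on $(v,u)$ and $f=1$ elsewhere. This gain occurs even when the wiretap set is known. The rest of the paper concerns the possible loss.

### C. Dual Form

A *dual solution* consists of a random pair $(A,S)$, where $A\in\mathcal W$ and $S$ is a cut, together with numbers $y_v\ge0$ such that $y_d=0$. For a link $e=(v,w)$ let
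$$a_e=\Pr[e\in\delta^+S\setminus A],\qquad b_e=\Pr[e\in\delta^-S],\qquad \lambda_e=\max\{a_e+y_v-y_w,\ b_e\}.$$

**Lemma 2.** *If the wiretaps are at the sink, then $C_s$ is the minimum of $\sum_ec_e\lambda_e$ over all dual solutions.*

*Proof.* By Theorem 1 and the minimax theorem, $C_s$ is the minimum, over distributions of $(A,S)$, of
$$\max_{f\in\mathcal F}\sum_e\big[f_ea_e+(c_e-f_e)b_e\big].$$
Apply linear programming duality with multiplier $y_v$ for the constraint $f(\mathcal O(v))-f(\mathcal I(v))\ge0$. The remaining maximization over $0\le f_e\le c_e$ gives $c_e\lambda_e$ for each link. ∎

## IV. Upper Bound on the Cost of Reversal

We round a dual solution to a fractional cut. The difficulty is that a link may cross $S$ often and still have $\lambda_e=0$. We deal with this by smoothing the indicator of $S$ with exponential weights, as in the exponential mechanism [11]. The smoothing errors telescope over all distance scales, as in the analysis of tree embeddings [12].

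**Theorem 2.** *If the wiretaps of $\mathcal G$ are at the sink, then*
$$C_s(\mathcal G^R)=C_{\rm cut}\le\big(16\ln(m+1)+25\big)\,C_s(\mathcal G).$$

*Proof.* The equality is Lemma 1. For the inequality, redirect all links of $\mathcal I(d)$ that cannot be wiretapped to a new node, and join that node to $d$ by one link of large capacity. Neither $C_s$ nor $C_{\rm cut}$ changes. The set $\Lambda$ of nodes with a link to $d$ now has at most $m+1$ elements.

Take an optimal dual solution. For $v,w\in\mathcal V'$ define the random variable $U_v=\mathbf 1\{v\notin S\}$ and the pseudometric $\rho(v,w)=\mathbb E|U_v-U_w|$. A link $e=(v,w)$ with $w\ne d$ satisfies
$$\rho(v,w)=a_e+b_e\le2\lambda_e+y_w-y_v,$$
and a link $e=(v,d)$ satisfies $\lambda_e=a_e+y_v\ge y_v$. Summing along a path gives the following property.

**(P)** If a path ending at $d$ has $\lambda$-length $L$, then any two of its nodes other than $d$ are at $\rho$-distance at most $2L$.

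*Smoothing.* For $\beta\ge0$ and $v\in\mathcal V'$ let
$$N_v(\beta)=\sum_{x\in\Lambda}e^{-\beta\rho(v,x)},\qquad G_v(\beta)=\frac1{N_v(\beta)}\sum_{x\in\Lambda}e^{-\beta\rho(v,x)}U_x .$$
For every outcome of $(A,S)$,
$$|G_v(\beta)-G_w(\beta)|\le\beta\rho(v,w)/2.\tag{5}$$
To see this, interpolate linearly between the exponents for $v$ and those for $w$. The derivative of the weighted average is the covariance, over $x$, of $U_x\in\{0,1\}$ with a quantity of absolute value at most $\beta\rho(v,w)$. The Cauchy–Schwarz inequality bounds it by $\beta\rho(v,w)/2$.

We also have
$$\mathbb E|G_v(\beta)-U_v|\le\frac1{N_v(\beta)}\sum_{x\in\Lambda}e^{-\beta\rho(v,x)}\rho(v,x)=-\frac{\partial}{\partial\beta}\ln N_v(\beta).\tag{6}$$
Let $\beta_v=1/\min_{x\in\Lambda}\rho(v,x)$, which may be infinite, and define
$$\psi_v=8\int_0^{\beta_v}|G_v(\beta)-U_v|\,d\beta+\frac{4U_v}{\mathbb EU_v}.$$
The last term is taken to be zero if $\mathbb EU_v=0$, and we set $\psi_d=0$. Since $N_v(0)\le m+1$ and $N_v(\beta)\ge1/e$ for $\beta\le\beta_v$, inequality (6) gives $\mathbb E\psi_v\le8\ln(m+1)+12$.

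*Lengths.* Call a link *marked* if it belongs to $\delta^-S$, or if it enters $d$ and belongs to $\delta^+S\setminus A$. Link $e$ is marked with probability at most $\lambda_e$. Give $e=(v,w)$ the random length
$$\ell_e=\mathbf 1\{e\text{ is marked}\}+\lambda_e(\psi_v+\psi_w).$$
Then
$$\mathbb E\ell_e\le\big(16\ln(m+1)+25\big)\lambda_e.\tag{7}$$

Fix an outcome $(A,S)$ of positive probability. We claim that every $s$–$d$ path avoiding $A$ has $\ell$-length at least 1. This is clear if the path has a marked link. Otherwise the path leaves $S$ exactly once, through a link $e^*$ that does not enter $d$.

Call the part of the path consisting of $e^*$ and all later links the *suffix*, and the rest the *prefix*. Let $\sigma$ be the $\lambda$-length of the suffix. The endpoints of $e^*$ are at positive $\rho$-distance, so $\sigma>0$ by (P). Each suffix link has an endpoint $w\ne d$ with $U_w=1$. There are two cases.

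*Case 1: the prefix has $\lambda$-length less than $\sigma$.* By (P), each such $w$ has $\mathbb EU_w=\rho(s,w)\le4\sigma$. Hence $\psi_w\ge1/\sigma$, and the suffix has $\ell$-length at least 1.

*Case 2: the prefix has $\lambda$-length at least $\sigma$.* Take the final segment of the prefix with the fewest links among those of $\lambda$-length at least $\sigma$. The heads $v$ of its links have $U_v=0$. These heads, and the nodes $w$ above, lie on a path to $d$ of $\lambda$-length less than $2\sigma$. By (P), they are within distance $4\sigma$ of each other and of a node of $\Lambda$. In particular $\beta_v,\beta_w\ge1/(4\sigma)$. For $\beta\le1/(4\sigma)$ and every such pair $v,w$, inequality (5) gives
$$|G_v(\beta)-U_v|+|G_w(\beta)-U_w|=1+G_v(\beta)-G_w(\beta)\ge1/2 .$$
The segment and the suffix each have $\lambda$-length at least $\sigma$. Their combined $\ell$-length is therefore at least $8\cdot\frac1{4\sigma}\cdot\frac\sigma2=1$. This proves the claim.

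There is a flow of value $C_{\rm cut}$ that avoids $A$. Decomposing it into paths gives $C_{\rm cut}\le\sum_ec_e\ell_e$. Taking expectations and applying (7) and Lemma 2 completes the proof. ∎

## V. Unboundedness of the Cost of Reversal

In the networks of this section, each link entering the sink is fed by many nodes, and different wiretap sets call for different feeders. This pattern comes from the directed Steiner tree instance of Zosin and Khuller [13]. Lemma 2 turns it into a bound for all codes.

### A. Restricted Wiretap Set (Scenario 1)

**Theorem 3.** *For every integer $r\ge2$ there is a three-layer network $\mathcal G$ with unit capacities and $m=r^{2r^2}$ links entering the sink, any $k=m-C$ of which can be wiretapped, where $C=r^{2r(r-1)}$, with the following properties. If the wiretap set is known, both $\mathcal G$ and $\mathcal G^R$ have secrecy capacity $C$. If it is unknown, then*
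$$C_s(\mathcal G^R)=C,\qquad C_s(\mathcal G)<2C/r .$$

The ratio is at least $\frac12\sqrt{\log_2m/\log_2\log_2m}$.

*Proof.* Let $q=r^{2r}$ and $h=r^{2r-2}$, so that $C=q^{r-1}=h^r$. Create a node for each point of the grid $\{1,\dots,q\}^r$, and a node for each of its $rq^{r-1}$ axis-parallel lines. Join $s$ to each line by $h$ parallel links. Join each line to each of its points by one link, and each point to $d$ by one link.

A wiretap set leaves the links of exactly $C$ points unobserved. Let $Y$ be a subset of these points. The Loomis–Whitney inequality [14] states that the product of the sizes of the $r$ projections of $Y$ along the axes is at least $|Y|^{r-1}$. Thus $Y$ meets at least $|Y|^{1-1/r}\ge|Y|/h$ lines. By Hall's theorem, each of the $C$ points can be assigned to a line through it, with at most $h$ points per line. Hence a flow of value $C$ avoids the wiretap set, and $C_{\rm cut}=C$.

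No higher secret rate is possible, even with a known wiretap set, since only $C$ links entering $d$ are unobserved. The statements about $\mathcal G^R$ follow from Lemma 1.

To bound $C_s(\mathcal G)$, choose a hyperplane $H=\{x:x_i=j\}$ uniformly at random. It contains $C$ points. Let $A$ consist of the links to $d$ from the points outside $H$. Let $S$ contain every node except $d$, the points of $H$, and the lines contained in $H$. Set $y=1/(rq)$ at the points and $y=0$ elsewhere. No link enters $S$, so $b_e=0$ for all $e$. The three layers contribute as follows.

- A link from $s$ to a line has $\lambda_e=a_e=(r-1)/(rq)$.
- A link from a line to a point leaves $S$ exactly when the line has direction $i$ and the point lies in $H$. Thus $a_e=1/(rq)$ and $\lambda_e=0$.
- A link from a point to $d$ has $a_e=0$ and $\lambda_e=1/(rq)$.

By Lemma 2,
$$C_s(\mathcal G)\le rq^{r-1}h\cdot\frac{r-1}{rq}+\frac{q^r}{rq}=C\Big(\frac{r-1}{r^2}+\frac1r\Big)<\frac{2C}r.\qquad∎$$

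### B. Unequal Link Capacities (Scenario 2)

We apply the conversion of [2] to the network of Theorem 3. Replace each link that does not enter $d$ by $k$ parallel links of capacity $1/k$, and let any $k$ links of the network be wiretapped. Call the result $\hat{\mathcal G}$. The wiretapper can still use the original sets, so $C_s(\hat{\mathcal G})<2C/r$.

For the reverse network, use the code of Lemma 1 with $k$ symbols per unit link and one symbol per small link. Requiring zeros on the wiretapped source links leaves a space whose image under $T$ has dimension at least $kC$. Each wiretapped small link imposes one further linear condition. Hence $\dim T(N_A)\ge k(C-1)$ for every $A$, and the same proof gives $C_s(\hat{\mathcal G}^R)\ge C-1$. The ratio between the two directions is therefore unbounded in Scenario 2 as well.

### C. Arbitrary Collections of Wiretap Sets

For general collections at the sink, the order in Theorem 2 cannot be improved.

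**Theorem 4.** *There is an absolute constant $\gamma>0$ such that, for every $m\ge2$, some network with wiretaps at the sink and at most $m$ wiretappable links satisfies $C_s(\mathcal G^R)>0$ and*
$$C_s(\mathcal G^R)\ge\gamma\log m\cdot C_s(\mathcal G).$$

The proof is given in the Appendix.

## VI. Conclusion

We considered acyclic unicast networks in which every node may generate keys. Each strategy of [2] is optimal at one end of such a network: key cancelation when the wiretaps are at the source, and key injection when they are at the sink. The secrecy capacity is the cut-set value in the first case and is given by (1) in the second. Passing from the first case to the second by reversal costs a factor $\Theta(\log m)$ in the worst case.

For Scenario 1 with wiretaps at the sink, the worst factor lies between order $\sqrt{\log m/\log\log m}$ and order $\log m$, and we have not determined it. Our capacity formula does not cover a wiretapper who observes links at both ends.

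## Appendix: Proof of Theorem 4

Consider the complete ternary tree of height $J$. Declare the root open, and declare every other vertex open independently with probability $1/2$. The *cluster* is the set of vertices joined to the root by a path of open vertices. Let $w(B)$ be the probability that the cluster equals $B$. Define
$$\tau_j=48(j+1)^2(3/2)^j\quad(0\le j<J),\qquad \tau_J=24(3/2)^J,$$
and let $\mathcal B$ be the set of possible clusters with at most $\tau_J$ vertices.

*The network.* For each $B\in\mathcal B$ and $0\le j\le J$, create a link $e_{j,B}$ of capacity $2^{J+1-j}w(B)$. Each such link has its own two endpoints, except that the head of $e_{0,B}$ is $d$. Add the following *connecting* links of capacity 1:

- from $s$ to the tail of every $e_{J,B}$;
- from the head of $e_{j+1,B'}$ to the tail of $e_{j,B}$, whenever $B'\subseteq B$ and $|B\setminus B'|\le\tau_j$.

For each leaf $z$ of the tree there is a wiretap set $A_z=\{e_{0,B}:z\notin B\}$.

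A cluster is described by listing, in breadth-first order, three bits per vertex that tell which children belong to it. This description is prefix-free. Hence the number of wiretappable links is at most $|\mathcal B|\le2^{3\tau_J}=2^{72(3/2)^J}$.

*The cut-set value.* Fix a leaf $z$, and let $z=z_0,z_1,\dots,z_J$ be its path to the root. Draw the cluster $B$ conditioned on $z\in B$. Let $B_0=B$, and for $0\le j<J$ let $B_{j+1}$ be $B$ with the subtree rooted at $z_j$ removed.

The set $B_{j+1}$ is distributed as the cluster conditioned on $z_j$ being closed and all its proper ancestors being open. That event has probability $2^{-(J-j)}$, and the event $z\in B$ has probability $2^{-J}$. Therefore, for every $B'$,
$$\Pr[B_j=B']\le2^{J+1-j}w(B')\qquad(0\le j\le J).\tag{8}$$

Let $n_j$ be the expected number of vertices of $B$ in the subtree rooted at $z_j$. For $j\ge1$, the vertex $z_j$ has two children off the path, each open with probability $1/2$. Thus $n_0=1$ and
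$$n_j=n_{j-1}+1+\sum_{i<j}(3/2)^i\le n_{j-1}+2(3/2)^j,$$
which gives $n_j\le6(3/2)^j$. By Markov's inequality, the probability that the subtree at some $z_j$ contains more than $\tau_j$ vertices of $B$ is at most
$$\frac14+\sum_{j\ge0}\frac1{8(j+1)^2}<\frac12 .$$
Outside this event, the network contains an $s$–$d$ path through $e_{J,B_J},\dots,e_{0,B_0}$, and this path avoids $A_z$. Send along each such path an amount equal to its probability. By (8) the capacities are respected. Hence $C_s(\mathcal G^R)=C_{\rm cut}\ge1/2$.

*The secrecy capacity.* Choose a leaf $z$ uniformly and let $A=A_z$. Let $S$ consist of $s$ and the endpoints, other than $d$, of all links $e_{j,B}$ with $z\notin B$. Set $y=\tau_j3^{-J}$ at the tail of each $e_{j,B}$, and $y=0$ elsewhere.

Clusters only grow along connecting links, so no link enters $S$. A connecting link into the tail of $e_{j,B}$ leaves $S$ for at most $\tau_j$ of the $3^J$ leaves, so it has $\lambda_e=0$. The link $e_{j,B}$ has $a_e=0$ and $\lambda_e=\tau_j3^{-J}$. Since $\sum_Bw(B)\le1$, Lemma 2 gives
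$$C_s(\mathcal G)\le\sum_{j=0}^J2^{J+1-j}\tau_j3^{-J}\le96\Big(\frac23\Big)^J\sum_{j\ge0}(j+1)^2\Big(\frac34\Big)^j=O\big((2/3)^J\big).$$

Given a large $m$, take the largest $J$ with $72(3/2)^J\le\log_2m$. The ratio $C_s(\mathcal G^R)/C_s(\mathcal G)$ is then $\Omega(\log m)$. The finitely many remaining values of $m$ are covered by a single unobserved link from $s$ to $d$, after decreasing $\gamma$. ∎

## References

[1] N. Cai and R. W. Yeung, "Secure network coding," in *Proc. IEEE ISIT*, 2002.

[2] T. Cui, T. Ho, and J. Kliewer, "On secure network coding with nonuniform or restricted wiretap sets," *IEEE Trans. Inf. Theory*, vol. 59, pp. 166–176, 2013. arXiv:0911.0467.

[3] W. Huang, T. Ho, M. Langberg, and J. Kliewer, "On secure network coding with uniform wiretap sets," in *Proc. IEEE NetCod*, 2013. arXiv:1208.4390.

[4] S. Jalali and T. Ho, "On capacity region of wiretap networks," arXiv:1212.3859, 2012.

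[5] W. Huang, T. Ho, M. Langberg, and J. Kliewer, "Reverse edge cut-set bounds for secure network coding," in *Proc. IEEE ISIT*, 2014, pp. 106–110. arXiv:1401.7085.

[6] D. Chaudhuri, M. Langberg, and M. Effros, "Secure network coding in the setting in which a non-source node may generate random keys," in *Proc. IEEE ISIT*, 2019.

[7] S. Riis, "Reversible and irreversible information networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[8] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[10] Z. Li, B. Li, and L. C. Lau, "On achieving maximum multicast throughput in undirected networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. IEEE FOCS*, 2007.

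[12] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[13] L. Zosin and S. Khuller, "On directed Steiner trees," in *Proc. ACM-SIAM SODA*, 2002.

[14] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.
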